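# Approximate rank of Handelman hierarchy for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case relative error of level $t$ of Handelman hierarchy for Max-Cut on $n$-node graphs with nonnegative edge weights. For $2\le t\le n-2$ and $\eta=1-t/n$, we prove that this error is $O(\eta^2)$ and $\Omega(\eta^2/\ln^4(e/\eta))$. The lower bound uses integer weights. For odd $n$, we also determine the error at level $n-1$ exactly.

*Keywords:* Polynomial optimization, Handelman hierarchy, Approximate rank, Max-Cut, RLT

## 1. Introduction

Let $V=\{1,\dots,n\}$ with $n\ge3$, and let $w_{ij}=w_{ji}\ge0$ be edge weights, not all zero. Max-Cut is the polynomial optimization problem

$$\mathrm{OPT}=\max_{x\in[0,1]^n}p(x),\qquad p(x):=\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j).\tag{1}$$

Handelman's Positivstellensatz [4] leads to a hierarchy of linear programming bounds $p_t^{\rm han}\ge\mathrm{OPT}$. Park and Hong [8] proved that level $n$ is exact and that odd complete graphs need this level. They also showed $p_t^{\rm han}\le(n/t)\mathrm{OPT}$. The two results are far apart. At level $n-1$, the complete graph has relative error of order $1/n^2$, whereas the guarantee is of order $1/n$. At level $0.99n$, they do not decide whether the worst-case error vanishes as $n$ grows.

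In this paper, we determine the worst-case relative error $\mathrm{err}(n,t)$ over weighted graphs up to a logarithmic factor. For $2\le t\le n-2$ and $\eta=1-t/n$, we show

$$\frac{c_0\,\eta^2}{\ln^4(e/\eta)}\le\mathrm{err}(n,t)\le\frac92\,\eta^2,\tag{2}$$

where $c_0>0$ is an absolute constant. Thus accepting a relative error $\epsilon$ saves about $\sqrt\epsilon\,n$ of the $n$ levels.

Section 2 recalls the hierarchy and earlier work. In Section 3, we prove the upper bound in a form that is attained at level $n-1$ for odd $n$. Section 4 proves the lower bound. Section 5 transfers the results to the Reformulation Linearization Technique (RLT).

## 2. Handelman hierarchy

Let $H_t$ be the convex cone generated by the products of at most $t$ factors from $x_1,\dots,x_n,1-x_1,\dots,1-x_n$. Repeated factors and the empty product are allowed. For $2\le t\le n$, define

$$p_t^{\rm han}=\inf\{\nu\mid \nu-p\in H_t\},\qquad \mathrm{err}(n,t)=\sup_w\frac{p_t^{\rm han}-\mathrm{OPT}}{\mathrm{OPT}}.$$

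Both quantities are nonincreasing in $t$. We call a function *$t$-local* if it depends on at most $t$ variables. The following fact is standard; see [7].

**Lemma 2.1.** *A multilinear polynomial belongs to $H_t$ if and only if its restriction to $\{0,1\}^n$ is a sum of nonnegative $t$-local functions.*

**Proof.** Every generator of $H_t$ restricts to such a function. Conversely, a nonnegative function of the binary variables indexed by $S$ is a conic combination of the products $\prod_{i\in I}x_i\prod_{j\in S\setminus I}(1-x_j)$, $I\subseteq S$. Multilinear polynomials that agree on $\{0,1\}^n$ are equal. □

The *$\epsilon$-rank* $r_\epsilon(n)$ is the least $t$ with $\mathrm{err}(n,t)\le\epsilon$. The case $\epsilon=0$ is the rank considered in [8].

The error bound of [8] was extended to other multilinear objectives in [9,7]. For sublinear levels of the closely related Sherali–Adams hierarchy, Charikar et al. [2] showed that a ratio $2-\epsilon$ survives $n^{\Omega_\epsilon(1)}$ levels. Hopkins et al. [5] showed that $n^a$ levels give a ratio bounded away from 2 for each fixed $a>0$. Reductions from parity equations give a constant error at level $\delta n$ for a small constant $\delta$ [3,13,16]. For sums of squares of total degree $(1-\eta)n$, with $\eta$ small and fixed, Slot and Laurent [15] obtained an asymptotic error bound $O(\eta^2)$.

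For Handelman hierarchy applied to (1), we know of no earlier quadratic upper bound, and of no constant lower bound at level $(1-\eta)n$ for small fixed $\eta$.

## 3. Application to Max-Cut

Write $W=\sum_{i<j}w_{ij}$ and $\sigma_i=2x_i-1$. Let $w(I)$ be the weight inside a node set $I$, and $w(I,S)$ the weight between disjoint sets $I$ and $S$.

The idea is to remove $n-t$ nodes and place them greedily. To certify the greedy step at level $t$, we use a classical inequality of Hlawka type.

**Lemma 3.1.** *If $u_1,\dots,u_t\in\mathbb R$ and $h=\sum_ju_j$, then $\sum_j|h-u_j|\le(t-2)|h|+\sum_j|u_j|$.*

**Proof.** Assume $h\ge0$ by symmetry, and put $u_j^+=\max(u_j,0)$. Then $|h-u_j|=h+|u_j|-2\min(h,u_j^+)$. Sum over $j$ and use $\sum_j\min(h,u_j^+)\ge\min(h,\sum_ju_j^+)=h$. □

**Theorem 3.2.** *Let $2\le t\le n-1$ and $k=n-t$. Then*

$$\mathrm{err}(n,t)\le\frac{2k}{n^2-1}\Big(k+\frac1{t-1}\Big)\le\frac92\Big(1-\frac tn\Big)^2.\tag{3}$$

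**Proof.** Fix $I\subseteq V$ with $|I|=k$, and let $S=V\setminus I$. For $i\in I$, put $h_i=\sum_{j\in S}w_{ij}\sigma_j$ and $d_i=\sum_{j\in S}w_{ij}$. Let $p_S$ and $p_I$ be the parts of $p$ given by the edges inside $S$ and inside $I$. On $\{0,1\}^n$ we have $p=p_S+p_I+\frac12\sum_{i\in I}(d_i-\sigma_ih_i)$. Hence

$$\begin{aligned}\mathrm{OPT}+w(I)+\frac{w(I,S)}{2(t-1)}-p={}&\Big[\mathrm{OPT}-p_S-\frac12\sum_{i\in I}(d_i+|h_i|)\Big]+\big[w(I)-p_I\big]\\&+\frac12\sum_{i\in I}\Big[|h_i|+\sigma_ih_i+\frac{d_i}{t-1}\Big].\end{aligned}$$

The first bracket depends only on the variables in $S$. It is nonnegative, since any assignment to $S$ extends to a cut with $\sigma_ih_i=-|h_i|$ for all $i\in I$. The second bracket is a sum of nonnegative 2-local functions.

For the last bracket, put $h_{ij}=h_i-w_{ij}\sigma_j$. Since $\sum_{j\in S}h_{ij}=(t-1)h_i$, multiplying that bracket by $t-1$ gives

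$$\sum_{j\in S}\big(|h_{ij}|+\sigma_ih_{ij}\big)+\Big((t-1)|h_i|+d_i-\sum_{j\in S}|h_{ij}|\Big).$$

The $j$-th term of the first sum is nonnegative and depends only on $(S\setminus\{j\})\cup\{i\}$. The final term depends only on $S$ and is nonnegative by Lemma 3.1. Lemma 2.1 now yields

$$p_t^{\rm han}\le\mathrm{OPT}+w(I)+\frac{w(I,S)}{2(t-1)}.$$

Averaging over $I$, we obtain

$$p_t^{\rm han}-\mathrm{OPT}\le\frac{W}{n(n-1)}\Big(k(k-1)+\frac{kt}{t-1}\Big)=\frac{Wk}{n(n-1)}\Big(k+\frac1{t-1}\Big).$$

A random balanced cut shows $\mathrm{OPT}\ge W(n+1)/(2n)$, which proves the first inequality of (3). The second follows from $k+1\le2k$ and $n^2-1\ge8n^2/9$. □

For $n\ge4$, the first bound in (3) is strictly smaller than the bound $k/t$ of [8] at every level $2\le t<n$. Indeed, the comparison reduces to $2t/(t-1)<t^2+k^2-1$. We can also identify a worst instance one level below the rank.

**Proposition 3.3.** *For odd $n$, we have $\mathrm{err}(n,n-1)=2/((n-2)(n+1))$, and the unweighted graph $K_n$ attains this value.*

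**Proof.** Let $n=2r+1$. We use the multilinear version of the separating functional of [8]. Let $\mathcal L$ send a monomial with $j\le2r$ distinct variables to $\binom rj/\binom{2r}j$.

On polynomials in any fixed $2r$ variables, $\mathcal L$ is the expectation over a uniform binary vector with $r$ ones. Thus $\mathcal L\ge0$ on $H_{n-1}$, and for $K_n$ we get

$$p_{n-1}^{\rm han}\ge\mathcal L(p)=\binom n2\frac{n-1}{2(n-2)}.$$

Since $\mathrm{OPT}=(n^2-1)/4$, the relative error is at least the stated value. Theorem 3.2 gives the reverse inequality. □

## 4. Worst-case error of Handelman hierarchy for Max-Cut

We now prove the lower bound in (2). We express a hard system of parity equations as a quadratic problem in $m$ integer variables, and replace these variables by overlapping sums of binary variables. We then construct a signed density that becomes nonnegative when any $k$ of the binary variables are averaged out.

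Substituting overlapping sums is in the spirit of Razborov's hardness condensation [11]. Lower bounds of the form $(1-\eta)n$ for resolution width appear in [1]. Smoothing by noise, which we use in Lemma 4.2, also underlies the recent size lower bounds in [6,10].

Apart from standard tail bounds, the only result we quote is the following.

**Theorem 4.1** (Grigoriev [3], Schoenebeck [13])**.** *There are an integer $\Delta\ge1$ and $\delta>0$ such that, for every sufficiently large $N$, there is a system of $M=\Delta N$ equations*

$$\sum_{i\in X_l}z_i\equiv b_l\pmod 2,\qquad |X_l|=3,\quad b_l\in\{0,1\},$$

*with these properties.*

*(i) Every $z\in\{0,1\}^N$ violates at least $M/3$ equations.*

*(ii) There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^N$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le\delta N$. For each $l$, it vanishes on the indicator that equation $l$ is violated.*

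We may set $\tilde{\mathbb E}$ to zero on the characters $(-1)^{\sum_{i\in T}z_i}$ with $|T|>2\lfloor\delta N\rfloor$. Its value on any other character lies in $[-1,1]$ by Cauchy–Schwarz. Hence $|\tilde{\mathbb E}f|\le2^N\max|f|$. We extend $\tilde{\mathbb E}$ linearly to complex functions.

Put $m=N+M$. For $s\in\mathbb Z^m$, define

$$f_l(s)=\sum_{i\in X_l}s_i+2s_{N+l}-b_l-2.$$

By (i), at least $M/3$ of these numbers are odd. Extend $z\in\{0,1\}^N$ to $s(z)\in\{0,1\}^m$ by setting $s_{N+l}(z)=1$ exactly when $\sum_{i\in X_l}z_i\le1$. The coordinates of $s(z)$ have degree at most 3 in $z$. Moreover, $f_l(s(z))=0$ if $z$ satisfies equation $l$.

We fix absolute constants in the following order.

- Let $\gamma=10^{-3}$ and $\delta'=\delta/(3\Delta+3)$.
- Choose $\zeta\in(0,1)$ with $(4\pi e\zeta/\delta')^{\delta'}\le1/8$, and let $\alpha=\gamma\zeta^2$.
- Choose an even integer $R>\max(10,1/\zeta)$ with $(1-10/R)^2\ge e^{-\alpha}$, and let $\rho=\alpha^2/(2R)$.

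We call $(m,Q)$ *admissible* if $m$ is a multiple of $\Delta+1$ exceeding a sufficiently large absolute constant, $Q$ is a positive multiple of $R$, and $Q^2\le e^{\alpha m}$.

For such a pair, let $\Gamma=(\mathbb Z/Q\mathbb Z)^m$. Its characters are $\chi_\theta(s)=e^{2\pi\mathrm i\theta^Ts}$ for $\theta\in\Gamma^*=(Q^{-1}\mathbb Z/\mathbb Z)^m$. For $h:\Gamma\to\mathbb C$, write $h=\sum_\theta\hat h(\theta)\chi_\theta$, so that

$$\|h\|^2:=\sum_s|h(s)|^2=Q^m\sum_\theta|\hat h(\theta)|^2.$$

The *spectrum* of $h$ is the support of $\hat h$. Distances and balls in $\Gamma^*$ refer to $|\theta|=\sum_i\operatorname{dist}(\theta_i,\mathbb Z)$. A subset of $\Gamma^*$ is *thin* if it is covered by at most $e^{\alpha m}$ balls of radius $\rho m$. Since $1-\cos2\pi u\ge8u^2$ for $|u|\le1/2$, we have

$$\sum_i(1-\cos2\pi\theta_i)\ge8|\theta|^2/m.\tag{4}$$

Finally, let $\xi\in\mathbb Z^m$ have independent coordinates, each equal to $0$, $1$, $-1$ with probabilities $1-\gamma$, $\gamma/2$, $\gamma/2$.

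**Lemma 4.2.** *For admissible $(m,Q)$, there is $F:\Gamma\to[-2,2]$ such that the following hold for all $h:\Gamma\to\mathbb C$.*

*(i) $\sum_sF(s)|h(s)|^2\ge-e^{-7\alpha m}\|\hat h\|_1^2$.*

*(ii) If $|\theta|\le2\zeta m$ on the spectrum of $h$, then $\sum_sF(s)h(s)=\tilde{\mathbb E}\,\mathbb E_\xi h(s(z)+\xi)$.*

**Proof.** We first show that every $c\in\mathbb C^{\Gamma^*}$ supported in a ball of radius $2\zeta m$ satisfies

$$\tilde{\mathbb E}\Big|\sum_\theta c_\theta\chi_\theta(s(z))\Big|^2\ge-3\cdot4^{-m}\|c\|_1^2.\tag{5}$$

After multiplying by a character, we may center the ball at 0. Represent each $\theta$ in $[-1/2,1/2]^m$, so that $|2\pi\theta^Ts(z)|\le4\pi\zeta m$. Replace each exponential by its Taylor polynomial of degree $D=\lfloor\delta'm\rfloor$. The error in each exponential is at most

$$\frac{(4\pi\zeta m)^{D+1}}{(D+1)!}\le(4\pi e\zeta/\delta')^{\delta'm}\le8^{-m}.$$

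The sum in (5) becomes a complex polynomial $P$ of degree at most $3D\le\delta N$, so $\tilde{\mathbb E}|P|^2\ge0$. The squared modulus changes by at most $3\cdot8^{-m}\|c\|_1^2$ at every point. This proves (5).

Let $G(\theta)=\tilde{\mathbb E}\chi_\theta(s(z))$ if $|\theta|\le2\zeta m$, and $G(\theta)=0$ otherwise. Applying (5) to $1-a\chi_\theta$ for all complex $a$ with $|a|=1$ gives $|G|\le1+6\cdot4^{-m}\le2$.

Now let $c\ne0$ be arbitrary, and put $Y(c)=\sum_{|\theta-\theta'|>\zeta m}|c_\theta||c_{\theta'}|$. Averaging with weights $|c_{\theta'}|$, we find $\theta'$ such that

$$\|c\|_1\sum_{\theta:\,|\theta-\theta'|>\zeta m}|c_\theta|\le Y(c).$$

Apply (5) to the part of $c$ in the ball of radius $\zeta m$ about this point. For pairs with a member outside the ball, use $|G|\le2$. We get

$$\sum_{\theta,\theta'}c_\theta\overline{c_{\theta'}}\,G(\theta-\theta')\ge-3\cdot4^{-m}\|c\|_1^2-4Y(c).\tag{6}$$

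Let $g(\theta)=\mathbb E\chi_\theta(\xi)=\prod_i(1-\gamma+\gamma\cos2\pi\theta_i)$. Then $0\le g\le1$, and (4) gives $g(\theta)\le e^{-8\alpha m}$ for $|\theta|>\zeta m$. For $\omega$ uniform in $[0,1]^m$, the functions

$$u_\omega(\theta)=\prod_i\Big(\sqrt{1-\gamma}+\sqrt{2\gamma}\cos2\pi(\theta_i-\omega_i)\Big)$$

are nonnegative and satisfy $\mathbb E\,u_\omega(\theta)u_\omega(\theta')=g(\theta-\theta')$.

Define $F=Q^{-m}\sum_\theta g(\theta)G(\theta)\chi_{-\theta}$. It is real because $G(-\theta)=\overline{G(\theta)}$, and $|F|\le2$. The identity $\sum_sF\chi_\theta=g(\theta)G(\theta)$ gives (ii). For (i), apply (6) to $c_\theta=\hat h(\theta)u_\omega(\theta)$ and average over $\omega$:

$$\sum_sF|h|^2\ge-\big(3\cdot4^{-m}+4e^{-8\alpha m}\big)\|\hat h\|_1^2\ge-e^{-7\alpha m}\|\hat h\|_1^2.\qquad\square$$

Next, we use a Fejér kernel to remove the error in (i) when the spectrum is thin. On $\Gamma$, define $q_l(s)=\operatorname{dist}(f_l(s),Q\mathbb Z)^2$ and $q=\sum_lq_l$.

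**Lemma 4.3.** *For admissible $(m,Q)$, there is $\Psi:\Gamma\to[-3,3]$ such that*

*(i) $\sum_s\Psi(s)|h(s)|^2\ge0$ whenever $h$ has a thin spectrum;*

*(ii) $\sum_s(\Psi(s)+Q^{-2m})(9q(s)-M/6)<0$.*

**Proof.** Define

$$\kappa_0(u)=\frac RQ\sum_{j=0}^{Q/R-1}e^{2\pi\mathrm ij(u-1/2)/Q},\qquad\kappa(s)=\prod_i\kappa_0(s_i),\qquad\Psi=|\kappa|^2\big(F+e^{-4\alpha m}R^{-m}\big).$$

Then $|\kappa|\le1$, $\|\kappa\|^2=R^m$ and $|\Psi|\le3$. The spectrum of $\kappa$ is the box $\mathcal K=\{0,1/Q,\dots,1/R-1/Q\}^m$.

(i) Put $\mu=2R/\alpha$. The number of points within distance $\rho m$ of $\mathcal K$ is at most

$$e^{\mu\rho m}\sum_\theta e^{-\mu\operatorname{dist}(\theta,\mathcal K)}\le e^{\alpha m}\Big(\frac QR+\frac{2Q}\mu\Big)^m\le e^{2\alpha m}(Q/R)^m.$$

If $h$ has a thin spectrum, the spectrum of $\kappa h$ therefore has at most $e^{3\alpha m}(Q/R)^m$ points. By Cauchy–Schwarz,

$$\|\widehat{\kappa h}\|_1^2\le e^{3\alpha m}R^{-m}\|\kappa h\|^2.$$

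Lemma 4.2(i), applied to $\kappa h$, proves the claim.

(ii) We have $|\kappa_0(1-u)|=|\kappa_0(u)|$, and $|\kappa_0(u)-1|\le3\pi/R<10/R$ for $u\in\{-1,0,1,2\}$. Thus

$$Z:=\mathbb E|\kappa_0(\xi_1)|^2=\mathbb E|\kappa_0(1+\xi_1)|^2\in[e^{-\alpha},1].$$

Each $q_l$ depends on four coordinates. Hence $|\theta|\le m/R+2\le2\zeta m$ on the spectra of $|\kappa|^2$ and $|\kappa|^2q_l$. Lemma 4.2(ii) gives

$$\sum_sF|\kappa|^2=Z^m,\qquad\sum_sF|\kappa|^2q_l=Z^{m-4}\,\tilde{\mathbb E}\psi_l,$$

where

$$\psi_l(z)=\mathbb E_\xi\Big[q_l(s(z)+\xi)\prod_{i\in X_l\cup\{N+l\}}|\kappa_0(s_i(z)+\xi_i)|^2\Big].$$

This function depends only on the three variables in $X_l$. If $z$ satisfies equation $l$, then

$$\psi_l(z)\le\mathbb E\Big(\sum_{i\in X_l}\xi_i+2\xi_{N+l}\Big)^2=7\gamma.$$

By Theorem 4.1(ii), $\tilde{\mathbb E}$ acts on functions of these three variables as a probability distribution on the satisfying assignments. So $\tilde{\mathbb E}\psi_l\le7\gamma$. As $Z^4\ge1/2$, we obtain

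$$\sum_sF|\kappa|^2(9q-M/6)\le MZ^m(126\gamma-1/6)\le-0.04\,Me^{-\alpha m}.$$

The remaining part of $\Psi+Q^{-2m}$ is nonnegative and has total mass $e^{-4\alpha m}+Q^{-m}\le2e^{-4\alpha m}$. Since $q\le MQ^2/4\le Me^{\alpha m}/4$, it contributes at most $4.5Me^{-3\alpha m}$. The total is negative for large $m$. □

We now choose the overlapping sums. The proof uses Maurey's sampling argument, familiar from the study of subsampled Fourier matrices [12].

**Lemma 4.4.** *There are absolute constants $\lambda_0\ge2$ and $C$ with the following property. Let $n',k$ be positive integers with $\lambda:=n'/k\ge\lambda_0$ and $k\ge C\ln^2\lambda$. Then there are an admissible pair $(m,Q)$ with $Q=O(\lambda\ln^2\lambda)$ and $k\ge200m\ln Q$, and a matrix $B\in\{0,1\}^{m\times n'}$ with columns $B_j$, such that*

*(i) every row sum of $B$ is at most $\min(Q/10,n'/8)$;*

*(ii) for every set $J$ of $k$ column indices and every $\varphi\in\mathbb R^J$, the following set is thin:*

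$$\Theta(J,\varphi)=\Big\{\theta\in\Gamma^*\ \Big|\ \sum_{j\in J}\cos2\pi(\varphi_j-\theta^TB_j)\ge k/4\Big\}.$$

**Proof.** Let $m$ be the largest multiple of $\Delta+1$ not exceeding $k/(10^6\ln\lambda)$. Put $\beta=\ln\lambda/(\rho^2m)$, and let $Q$ be the least multiple of $R$ with $Q\ge30\beta n'$. For large $C$ and $\lambda_0$, we have $m\ge k/(2\cdot10^6\ln\lambda)$, and hence

$$\beta\le\tfrac1{24},\qquad\lceil\lambda^4\rceil\le e^{\alpha m},\qquad\lambda\le\beta n'=O(\lambda\ln^2\lambda),\qquad Q\le\lambda^2.$$

The claims about $m$ and $Q$ follow.

Let $c\in\{0,1\}^m$ have independent entries of mean $\beta$. By (4), if $|\theta|>\rho m$, then

$$|\mathbb E\chi_\theta(c)|=\prod_i\big(1-2\beta(1-\beta)(1-\cos2\pi\theta_i)\big)^{1/2}\le e^{-4\beta|\theta|^2/m}\le\lambda^{-4}.\tag{7}$$

For a set or list $T$ of points of $\Gamma^*$, let $A_T$ be the average of $\chi_\theta$ over $\theta\in T$. Put $\ell=\lceil10^4\ln\lambda\rceil$. Call a list $T$ of length $\ell$ *rare* if $\Pr_c(|A_T(c)|\ge1/12)\le\lambda^{-3}$.

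Draw the columns of $B$ as independent copies of $c$. We claim that both of the following hold with positive probability.

(a) For every rare $T$, fewer than $k/32$ columns satisfy $|A_T(B_j)|\ge1/12$.

(b) At most $k/16$ columns have a 1 in a row whose sum exceeds $3\beta n'$.

With $r=\lceil k/32\rceil$, the probability that (a) fails is at most

$$Q^{m\ell}\binom{n'}r\lambda^{-3r}\le\lambda^{2m\ell}(32e/\lambda^2)^r\le\lambda^{2m\ell-k/32}\le1/\lambda.$$

Given that an entry is 1, its row sum exceeds $3\beta n'$ with probability at most $e^{-\beta n'/3}$, by the Chernoff bound. So the expected number of columns counted in (b) is at most

$$m\beta n'e^{-\lambda/3}=k\rho^{-2}\lambda(\ln\lambda)e^{-\lambda/3}\le k/64.$$

Thus (b) fails with probability at most $1/4$. Fix $B$ satisfying (a) and (b).

A *packing* is a set $\Lambda$ of $\lceil\lambda^4\rceil$ points at pairwise distances greater than $\rho m$. We show that, for every packing, fewer than $k/16$ columns satisfy $|A_\Lambda(B_j)|\ge1/8$.

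Suppose otherwise, and let $T$ consist of $\ell$ independent uniform samples from $\Lambda$. For each fixed $c$, Hoeffding's inequality for the real and imaginary parts gives

$$\Pr_T\big(|A_T(c)-A_\Lambda(c)|\ge1/24\big)\le4e^{-\ell/2304}\le\lambda^{-4}.\tag{8}$$

By (7), $\mathbb E_c|A_\Lambda(c)|^2\le2\lambda^{-4}$, so $\Pr_c(|A_\Lambda(c)|\ge1/24)\le1152\lambda^{-4}$. Together with (8) and Markov's inequality, this shows that $T$ is rare with probability at least $1-1153/\lambda$. Also by (8), with probability at least $1-2\lambda^{-4}$, at least half of the columns with $|A_\Lambda(B_j)|\ge1/8$ satisfy $|A_T(B_j)|\ge1/12$. Some $T$ has both properties, contrary to (a).

Now replace the columns counted in (b) by zero columns. This gives (i). For every packing, fewer than $k/8$ columns of the new matrix satisfy $|A_\Lambda(B_j)|\ge1/8$. Hence $\sum_{j\in J}|A_\Lambda(B_j)|<k/4$ whenever $|J|=k$.

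If $\Theta(J,\varphi)$ contained a packing $\Lambda$, averaging its defining inequality over $\Lambda$ would contradict this bound. So a maximal subset of $\Theta(J,\varphi)$ with pairwise distances greater than $\rho m$ has fewer than $\lceil\lambda^4\rceil\le e^{\alpha m}$ points. The balls of radius $\rho m$ about these points cover $\Theta(J,\varphi)$. □

In the next two statements, $n',k,m,Q,B$ are as in Lemma 4.4, and $\Psi^+=\Psi+Q^{-2m}$.

**Lemma 4.5.** *Let $|J|=k$ and $u\in\Gamma$. If $y$ is uniform in $\{0,1\}^J$, then $\mathbb E_y\Psi^+(u+\sum_{j\in J}y_jB_j)\ge0$.*

**Proof.** For $\varphi$ uniform in $[0,1]^J$, define a function on $\Gamma$ by

$$h_\varphi(s)=2^{-k/2}\sum_{y:\ u+\sum_jy_jB_j=s}e^{2\pi\mathrm i\varphi^Ty}.$$

By orthogonality, $\mathbb E_\varphi|h_\varphi(s)|^2=\Pr_y(u+\sum_jy_jB_j=s)$. In particular, $\mathbb E\|h_\varphi\|^2=1$. Direct calculation also gives

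$$Q^m|\hat h_\varphi(\theta)|^2=Q^{-m}\prod_{j\in J}\big(1+\cos2\pi(\varphi_j-\theta^TB_j)\big).\tag{9}$$

Write $h_\varphi=h'_\varphi+h''_\varphi$, where $h'_\varphi$ collects the frequencies in $\Theta(J,\varphi)$. For fixed $\theta$, the product in (9) is a probability density in $\varphi$. Under this density, the $k$ cosines are independent and have mean $1/2$. By Hoeffding's inequality, their sum is below $k/4$ with probability at most $e^{-k/32}$. Summing over $\theta$, we get $\mathbb E\|h''_\varphi\|^2\le e^{-k/32}$.

The spectrum of $h'_\varphi$ is thin. Lemma 4.3(i) and $\|h'_\varphi\|\le\|h_\varphi\|$ therefore yield

$$\sum_s\Psi|h_\varphi|^2\ge\sum_s\Psi\big(|h_\varphi|^2-|h'_\varphi|^2\big)\ge-6\|h_\varphi\|\,\|h''_\varphi\|.$$

Averaging over $\varphi$ and applying Cauchy–Schwarz, we conclude that

$$\mathbb E_y\Psi\Big(u+\sum_jy_jB_j\Big)\ge-6e^{-k/64}\ge-6Q^{-3m}\ge-Q^{-2m}.\qquad\square$$

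**Proposition 4.6.** *There is a graph on $n=n'+2$ nodes, with nonnegative integer weights, whose relative error at level $t=n'-k$ is at least $1/(18Q^2)$.*

**Proof.** For $v\in\Gamma$ and a function $f$ of $y\in\{0,1\}^{n'}$, put

$$\mathcal L_v(f)=\mathbb E_y\,f(y)\Psi^+(By+v),$$

with $y$ uniform. A $t$-local function omits at least $k$ variables. Averaging over $k$ of these first, Lemma 4.5 shows that $\mathcal L_v\ge0$ on nonnegative $t$-local functions.

The sum of $\mathcal L_v(9q(By+v)-M/6)$ over $v\in\Gamma$ is the negative quantity in Lemma 4.3(ii). So we can fix $v$ with

$$\mathcal L_v\big(9q(By+v)-M/6\big)<0.\tag{10}$$

Write $f_l(By+v)\equiv a_l^Ty-r_l\pmod Q$. Here $a_l$ is the sum of the rows of $B$ indexed by $X_l$ and twice row $N+l$, and $r_l$ is an integer in $[-Q/4,3Q/4)$. By Lemma 4.4(i), the entries of $a_l$ sum to at most $Q/2$, and at most $n'/2\le t$ of them are nonzero.

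Thus $|a_l^Ty-r_l|\le3Q/4$, which implies $|a_l^Ty-r_l|\le3\operatorname{dist}(a_l^Ty-r_l,Q\mathbb Z)$. Consequently, $9q_l(By+v)-(a_l^Ty-r_l)^2$ is nonnegative and $t$-local. From (10),

$$\mathcal L_v\Big(\sum_l(a_l^Ty-r_l)^2-M/6\Big)<0.\tag{11}$$

To construct the graph, let $\tau_l=\sum_{j\le n'}a_{lj}-2r_l$, and set $a_{l,n-1}=\max(\tau_l,0)$ and $a_{l,n}=\max(-\tau_l,0)$. Give edge $ij$ the weight $\sum_la_{li}a_{lj}$, and add $M$ to the weight of the edge $\{n-1,n\}$. Since $\sum_{j\le n}a_{lj}\le2Q$, the total weight satisfies $W\le3MQ^2$. On binary points,

$$\Phi(x):=\frac14\sum_l\Big(\sum_{j\le n}a_{lj}\sigma_j\Big)^2+\frac M4(\sigma_{n-1}+\sigma_n)^2=\nu_0-p(x)$$

for a constant $\nu_0$. Moreover, $\Phi(y,1,0)=\sum_l(a_l^Ty-r_l)^2$.

If $x_{n-1}=x_n$, then $\Phi(x)\ge M$. Otherwise, complementing $x$ if necessary, we may assume $x=(y,1,0)$. As $Q$ is even, at least $M/3$ of the integers $a_l^Ty-r_l$ are odd. Hence $\Phi\ge M/3$ in both cases, and $\mathrm{OPT}\le\nu_0-M/3$.

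On the other hand, $f\mapsto\mathcal L_v(f(y,1,0))$ is nonnegative on $H_t$. By (11), it is negative at $\nu_0-M/6-p$. Since $H_t$ contains the nonnegative constants, $p_t^{\rm han}\ge\nu_0-M/6$. The relative error is therefore at least $(M/6)/W\ge1/(18Q^2)$. □

**Theorem 4.7.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $2\le t\le n-2$ and $\eta=1-t/n$. Then some $n$-node graph with nonnegative integer weights satisfies*

$$p_t^{\rm han}\ge\Big(1+\frac{c_0\,\eta^2}{\ln^4(e/\eta)}\Big)\mathrm{OPT}.$$

**Proof.** Let $C'$ be a sufficiently large absolute constant.

Suppose first that $n-t\ge C'\ln^2(e/\eta)$. Put $n'=n-2$ and $k=\lfloor(n-t-2)/\lambda_0\rfloor$. Then $k\ge(n-t)/(2\lambda_0)$, and $\lambda=n'/k$ lies in $[\lambda_0,2\lambda_0/\eta]$. Hence $k\ge C\ln^2\lambda$, and Lemma 4.4 applies with $Q=O(\eta^{-1}\ln^2(e/\eta))$. As $t\le n'-k$, Proposition 4.6 and monotonicity in $t$ give the claim.

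Suppose next that $n-t<C'\ln^2(e/\eta)$. Take $K_n$ if $n$ is odd, and $K_{n-1}$ with an isolated node if $n$ is even. An isolated node does not affect the bound, since its variable can be set to zero in any certificate. By Proposition 3.3 and monotonicity, the relative error is at least

$$\frac2{n^2}=\frac{2\eta^2}{(n-t)^2}\ge\frac{2\eta^2}{C'^2\ln^4(e/\eta)}.\qquad\square$$

Theorems 3.2 and 4.7 prove (2). In terms of rank, they read as follows.

**Corollary 4.8.** *For Max-Cut with nonnegative weights, $n\ge3$ and $0<\epsilon\le1$,*

$$\Big\lfloor\frac{\sqrt\epsilon\,n}3\Big\rfloor\le n-r_\epsilon(n)\le1+c_0^{-1/2}\sqrt\epsilon\,n\ln^2(e/\epsilon).$$

**Proof.** The first inequality follows from (3) and the exactness of level $n$. For the second, put $\eta=1-r_\epsilon(n)/n$. We may assume $\eta n\ge2$ and $\eta\ge\sqrt\epsilon$. Theorem 4.7 then gives $c_0\eta^2\le\epsilon\ln^4(e/\eta)\le\epsilon\ln^4(e/\epsilon)$. □

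## 5. Handelman hierarchy and RLT

For the binary version of (1), level $t$ of the RLT of Sherali and Adams [14] linearizes the objective and the inequalities

$$\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)\ge0,\qquad I\cap J=\emptyset,\quad|I\cup J|=t.$$

Its LP dual asks for the least $\nu$ such that $\nu-p$ is a conic combination of these products. By the proof of Lemma 2.1, this value is $p_t^{\rm han}$; see also [8,7]. Thus all our bounds hold for RLT in the node variables. In particular, (2) has the following consequence.

**Corollary 5.1.** *Let $2\le t(n)\le n$. Level $t(n)$ of RLT in the node variables approximates Max-Cut within a factor $1+o(1)$, uniformly over nonnegative weights, if and only if $t(n)=n-o(n)$.*

**Remark 5.2.** Theorem 3.2 and Proposition 3.3 also hold when only simple unweighted graphs are allowed. The graphs of Proposition 4.6 use integer weights or, equivalently, parallel edges. We do not know whether Theorem 4.7 holds for simple unweighted graphs, or whether its logarithmic factor can be removed. We claim no lower bound at level $n-1$ for even $n$.
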